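# Bounded solutions to multiplicative Poisson equations under mixing with a prescribed invariant measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitera and Stettner proved that a bounded continuous reward $g$ admits a bounded solution to the Multiplicative Poisson Equation (MPE) for all Feller kernels with one-step mixing constant $\Lambda$ exactly when $\sup g-\inf g<-\ln\Lambda$. We determine how far this bound can be improved when the invariant measure $\nu$ is known. The term $\inf g$ can be replaced by a functional $\ell(F)\ge\nu(g)$ of the stationary law $F$ of the reward, defined by a variational problem, and by nothing larger. If the new inequality is strictly reversed and $\nu$ is atomless, we construct a counterexample on the given state space with the given $g$ and $\nu$. In the case of equality we construct one on a compact space with the same $F$ and $\sup g$. For a reward that charges a penalty $\gamma>-\ln\Lambda$ on a set, we compute the critical measure of that set. The extremal chains follow Sturmian or periodic balanced sequences, and the critical curve is differentiable exactly where $\gamma/\ln\Lambda$ is irrational. Finally, if $\nu(g<\sup g)\le(1-\Lambda)^2\max_{n\ge1}n\Lambda^{n-1}$, then a bounded solution exists for every positive risk parameter, and this constant is optimal.

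**Key words.** Multiplicative Poisson equation, risk sensitive criterion, mixing, invariant measure, convex order, Sturmian sequence

**AMS subject classifications.** 60J05, 60J35, 93E20, 37B10

## 1. Introduction

The aim of this paper is to find out what the invariant measure of a mixing Markov chain $(x_i)$ says about solvability of the *Multiplicative Poisson Equation* (MPE). A bounded solution of this equation identifies the long-run entropic value

$$\lim_{n\to\infty}\tfrac1n\ln\mathbb E_x\Big[e^{\sum_{i=0}^{n-1}g(x_i)}\Big]$$

and makes it independent of the starting point. It is a basic ingredient of risk sensitive control and of multiplicative ergodic theory, see [1, 7, 11].

Mixing alone gives a bounded solution for small rewards, see [8, 11], but not for all rewards, see [4, 5]. The sharp form of this fact is due to Pitera and Stettner [15, Theorems 4.1 and 4.2]. For a fixed reward $g$, a bounded solution exists for all kernels with mixing constant $\Lambda$ if and only if $\sup g-\inf g<-\ln\Lambda$, and the same bound is sharp under global minorization. Their extremal chains are absorbed at a point of low reward, so the reward is constant under the invariant measure. Section 7 of [15] shows that solutions may also fail to exist when the invariant measure has full support, but gives no threshold in that case.

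This suggests asking for the sharp bound when both $g$ and the invariant measure $\nu$ are fixed. The question is natural whenever $\nu$ and a mixing bound are known while the kernel is not. Criteria based on regeneration or on the essential spectral radius, see [9, 18], refer to the individual kernel and do not answer it. What is needed is the best *lower* bound on the entropic value in terms of stationary data. The extremal result of this kind closest to ours is the *upper* bound of León and Perron [12] for reversible chains, in which two-state chains are extremal. To our knowledge, the lower problem has not been solved before.

We show that the answer depends only on $\Lambda$, on $\sup g$ and on the law $F$ of $g$ under $\nu$. The condition reads

$$\sup g-\ell(F)<-\ln\Lambda, \tag{1.1}$$

where $\ell(F)$ is defined in (2.3). It is sufficient under one-step mixing. It cannot be relaxed even under global minorization, in the two senses made precise in Theorem 4.1.

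For general $F$ the value $\ell(F)$ is given by a minimisation problem. We solve that problem for two-point laws, which cover the rewards in Examples 7.1–7.3 of [15]. Here the threshold has an arithmetic structure. For $g=-\gamma\mathbf 1_B$ with $\gamma>-\ln\Lambda$, the critical value of $\nu(B)$ is a continuous function of $\gamma$ with a corner at every rational multiple of $\ln\Lambda$. At the other points of the curve, no finite-state chain is a counterexample. The curve has a positive limit at infinity, so knowing $\nu$ may remove the restriction on the size of the reward altogether.

Several tools come from other areas. Lemma 3.1 combines the contraction of divergences by the Dobrushin coefficient [6, 16] with the comparison of experiments of Blackwell and Strassen [2, 17]. Optimality of balanced sequences is familiar from queueing [10] and ergodic optimisation [3], and corners at rational slopes from Aubry–Mather theory [13]. Our computation of one-sided derivatives follows the envelope argument of [14].

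Section 2 contains the setup and the definition of $\ell(F)$. In Section 3 we bound the long-run entropic value from below by $\ell(F)$. In Section 4 we prove that (1.1) is the exact existence condition. Section 5 treats two-valued rewards and the consequences for general rewards, and Section 6 collects finite and denumerable negative examples.

## 2. Preliminaries

We work in the setting of [15], whose results we number as in the arXiv version. Let $(E,\rho)$ be a locally compact separable metric space with Borel $\sigma$-field $\mathcal E$. We write $\mathcal P(E)$ for the probability measures, $C(E)$ for the bounded continuous functions and $\mathbb C(E)$ for the Feller transition kernels. We set $\|f\|_{\rm sp}:=\frac12(\sup f-\inf f)$. For a measure $\pi$, the symbol $\pi(f)$ denotes the integral of $f$, and $f\pi$ the measure with density $f$.

Given $\mathbb P\in\mathbb C(E)$ and $g\in C(E)$, a *bounded MPE solution* is a pair $(w,\lambda)\in C(E)\times\mathbb R$ such that

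$$w(x)+\lambda=Tw(x):=g(x)+\ln\int_Ee^{w(y)}\,\mathbb P(x,dy),\qquad x\in E. \tag{2.1}$$

Throughout, $\Lambda\in(0,1)$ is fixed and $\kappa:=-\ln\Lambda$. The *mixing condition* is

$$\sup_{x,x'\in E}|\mathbb P(x,B)-\mathbb P(x',B)|\le\Lambda,\qquad B\in\mathcal E. \tag{A.1}$$

The stronger *global minorization condition* asks that, for some $\eta\in\mathcal P(E)$ and some transition kernel $R$,

$$\mathbb P(x,\cdot)=(1-\Lambda)\eta+\Lambda R(x,\cdot),\qquad x\in E. \tag{A.2}$$

Under (A.1) there is a unique invariant measure $\nu$. We write $F$ for the law of $g$ under $\nu$, and we set

$$S_n:=\sum_{i=0}^{n-1}g(x_i),\qquad J:=\limsup_{n\to\infty}\tfrac1n\ln\mathbb E_\nu[e^{S_n}].$$

If a bounded solution exists, then iteration of (2.1) gives $\lambda=J$. We will use the following local contraction property, see [7] and [15, Theorem 3.1].

**Proposition 2.1.** *Under (A.1), for each $M>0$ the operator $T$ is a strict contraction in $\|\cdot\|_{\rm sp}$ on pairs of functions from $\{f\in C(E):\|f\|_{\rm sp}\le M\}$. Consequently, if $\sup_n\|T^n0\|_{\rm sp}<\infty$, then a bounded MPE solution exists.*

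Next, we introduce the functional in (1.1). Let $K$ be a geometric random variable with $\Pr[K=k]=(1-\Lambda)\Lambda^k$, $k\ge0$, independent of all other random objects. Let $F$ be a compactly supported law on $\mathbb R$. A random sequence $\xi=(\xi_k)_{k\ge0}$ is called a *schedule for $F$* if $\xi_K$ has law $F$. We set $\Sigma_k:=\xi_0+\dots+\xi_{k-1}$, with $\Sigma_0=0$, and

$$\Phi_\xi(\lambda):=\mathbb E\big[e^{\Sigma_K-\lambda K}\big]=(1-\Lambda)\sum_{k\ge0}\Lambda^k\,\mathbb E\big[e^{\Sigma_k-\lambda k}\big]. \tag{2.2}$$

The function $\Phi_\xi$ is non-increasing, and strictly decreasing where it is finite. Define

$$\ell(F):=\inf\{\lambda\in\mathbb R:\ \Phi_\xi(\lambda)\le1\text{ for some schedule }\xi\text{ for }F\}. \tag{2.3}$$

One should think of $\xi$ as the rewards collected after a regeneration, and of $K$ as the time elapsed since the last regeneration.

**Proposition 2.2.** *Let $F$ and $F'$ be compactly supported laws.*

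1. *We have $\int s\,F(ds)\le\ell(F)\le\ln\int e^sF(ds)$.*
2. *There is a schedule $\xi$ for $F$ with $\Phi_\xi(\ell(F))\le1$.*
3. *Translating $F$ by a constant translates $\ell(F)$ by the same constant. If $F$ stochastically dominates $F'$, then $\ell(F')\le\ell(F)$.*

*Proof.* (1.) An i.i.d. schedule gives the upper bound. Since $\Pr[K>i]=\Lambda^{i+1}$, every schedule satisfies

$$\mathbb E[\Sigma_K-\lambda K]=\frac{\Lambda}{1-\Lambda}\Big(\int s\,F(ds)-\lambda\Big). \tag{2.4}$$

The lower bound now follows from Jensen's inequality.

(2.) The laws of schedules form a weakly closed, hence compact, set of probability measures on $(\operatorname{supp}F)^{\mathbb N}$. As a sum of non-negative continuous functions, (2.2) is jointly lower semicontinuous in this law and in $\lambda$.

(3.) The first claim is clear. For the second, take a Markov kernel on $\mathbb R$ that maps $F$ to $F'$ and moves no point upwards. Applying it to each term of a schedule for $F$ gives a schedule for $F'$ without increasing $\Phi$. ∎

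## 3. Lower bound for the long-run entropic value under mixing

In this section we show that $J\ge\ell(F)$. Condition (A.1) does not provide one-step regeneration, see [15, Example 2.1]. However, its action on two given measures can be reproduced by a kernel of the form (A.2) with the same constant.

We use Strassen's theorem [17] in the following form. If two integrable real random variables $L$ and $Z$ have equal means and $\mathbb E(L-t)_+\le\mathbb E(Z-t)_+$ for all $t\in\mathbb R$, then they can be coupled so that $\mathbb E[Z\mid L]=L$.

**Lemma 3.1.** *Let $\mathbb P$ satisfy (A.1), and let $\sigma\in\mathcal P(E)$ be such that $\sigma\ll\nu$. Then there are $\eta\in\mathcal P(E)$ and a Borel transition kernel $R$ such that*

$$\nu=(1-\Lambda)\eta+\Lambda\,\nu R,\qquad\sigma\mathbb P=(1-\Lambda)\eta+\Lambda\,\sigma R. \tag{3.1}$$

*Proof.* Let $L':=d\sigma/d\nu$ and $L:=d(\sigma\mathbb P)/d\nu$; note that $\sigma\mathbb P\ll\nu\mathbb P=\nu$. Fix $t\in\mathbb R$ and put $\phi(x):=\mathbb P(x,\{L>t\})$. By (A.1), there is $a\in[0,1-\Lambda]$ with $a\le\phi\le a+\Lambda$. Hence

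$$\nu\big((L-t)_+\big)=\nu\big(\phi\,(L'-t)\big)\le a(1-t)+\Lambda\nu\big((L'-t)_+\big)\le(1-\Lambda)(1-t)_++\Lambda\nu\big((L'-t)_+\big).$$

The right-hand side equals $\int(z-t)_+\zeta(dz)$, where

$$\zeta:=(1-\Lambda)\delta_1+\Lambda\,\nu\circ(L')^{-1}.$$

Both $\zeta$ and $\nu\circ L^{-1}$ have mean one, so Strassen's theorem applies. Draw $X$ from $\nu$, and then draw $Z$ from the conditional law, in Strassen's coupling, given the value $L(X)$. Then $Z$ has law $\zeta$ and $\mathbb E[Z\mid X]=L(X)$.

Let $M(z,\cdot)$ be a regular conditional law of $X$ given $Z=z$. Set $\eta:=M(1,\cdot)$ and $R(x,\cdot):=M(L'(x),\cdot)$. For $B\in\mathcal E$ we get

$$\nu(B)=\int M(z,B)\,\zeta(dz),\qquad\sigma\mathbb P(B)=\mathbb E[Z\mathbf 1_B(X)]=\int z\,M(z,B)\,\zeta(dz).$$

Inserting the definition of $\zeta$ gives (3.1). ∎

**Lemma 3.2.** *Let $\mathbb P$ satisfy (A.1), and let $g\in C(E)$ and $\lambda\in\mathbb R$. Assume that some $\sigma\in\mathcal P(E)$ satisfies $\sigma\ll\nu$ and $\sigma\ge e^{g-\lambda}(\sigma\mathbb P)$. Then there is a time-homogeneous Markov chain $(y_k)$ on $E$ such that $\xi_k:=g(y_k)$ is a schedule for $F$ with $\Phi_\xi(\lambda)\le1$.*

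*Proof.* Take $\eta$ and $R$ from Lemma 3.1, and let $(y_k)$ have initial law $\eta$ and kernel $R$. Iterating the first identity in (3.1) gives $\nu=(1-\Lambda)\sum_k\Lambda^k\eta R^k$. Thus $y_K$ has law $\nu$, and $\xi$ is a schedule for $F$.

For $\pi:=\sigma\mathbb P$, the second identity gives

$$\pi\ge(1-\Lambda)\eta+\Lambda\,(e^{g-\lambda}\pi)R.$$

Iterating this inequality and comparing total masses, we get $1\ge(1-\Lambda)\sum_k\Lambda^k\,\mathbb E[e^{\Sigma_k-\lambda k}]$. ∎

**Theorem 3.3.** *Let $\mathbb P\in\mathbb C(E)$ satisfy (A.1) and let $g\in C(E)$. Then $J\ge\ell(F)$.*

*Proof.* Fix $\lambda>J$ and define

$$\pi_0(B):=\sum_{n\ge0}\mathbb E_\nu\big[e^{S_n-\lambda n}\mathbf 1_B(x_n)\big],\qquad B\in\mathcal E.$$

This measure is finite, and $\pi_0\ll\nu$ because each $x_n$ has law $\nu$. For $\sigma_0:=\nu+e^{g-\lambda}\pi_0$, the Markov property and the invariance of $\nu$ give $\sigma_0\mathbb P=\pi_0$. Hence the normalisation of $\sigma_0$ satisfies the assumptions of Lemma 3.2, and so $\ell(F)\le\lambda$. ∎

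## 4. Existence of solution to MPE for predetermined reward and invariant measure

We can now state the main result. Its second part keeps $E$, $g$ and $\nu$ fixed. Its third part covers the case of equality, at the price of choosing the state space.

**Theorem 4.1.**

1. *Let $g\in C(E)$ and $\nu\in\mathcal P(E)$ satisfy $\sup g-\ell(F)<\kappa$. Then a bounded MPE solution exists for every $\mathbb P\in\mathbb C(E)$ that satisfies (A.1) and has invariant measure $\nu$.*
2. *Let $g\in C(E)$, let $\nu\in\mathcal P(E)$ be atomless, and assume that $\sup g-\ell(F)>\kappa$. Then some $\mathbb P\in\mathbb C(E)$ satisfies (A.2), has invariant measure $\nu$, and admits no bounded MPE solution.*
3. *Let $F$ be a compactly supported law, and let $b\ge\max\operatorname{supp}F$ satisfy $b-\ell(F)\ge\kappa$. Then there are a compact space $E$, a kernel $\mathbb P\in\mathbb C(E)$ satisfying (A.2), and a reward $g\in C(E)$ with maximum $b$ and stationary law $F$, for which no bounded MPE solution exists.*

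The proof uses two lemmas. The first is in the spirit of the spectral gap criteria in [18], and we give a direct argument. The second is the usual renewal representation, cf. [9].

**Lemma 4.2.** *Let $\mathbb P\in\mathbb C(E)$ satisfy (A.1) and let $g\in C(E)$. If $J>\sup g-\kappa$, then a bounded MPE solution exists.*

*Proof.* Set $u_0:=1$ and $u_{n+1}:=\mathbb P(e^gu_n)$, so that $T^{n+1}0=g+\ln u_n$. Let $M_n:=\sup u_n$ and $m_n:=\inf u_n$. By positivity,

$$M_{n+k}\le M_kM_n,\qquad m_km_n\le m_{n+k}\le m_kM_n.$$

Therefore $r:=\lim M_n^{1/n}$ exists, and $m_n\le r^n\le M_n$. Since $\nu(u_n)=\mathbb E_\nu[e^{S_n}]$, we have $r\ge e^J>r_0:=\Lambda e^{\sup g}$. Put $c:=1-r_0/r>0$.

From (A.1) we get

$$M_{n+1}-m_{n+1}\le r_0M_n. \tag{4.1}$$

Thus $M_{n+1}\le r^{n+1}+r_0M_n$, and by induction $M_n\le r^n/c$. Next, (4.1) gives

$$\limsup_n m_n/r^n\ge c\,\limsup_n M_n/r^n\ge c.$$

For $n\ge k$ we have $m_k\ge m_n/M_{n-k}\ge c\,r^k\,m_n/r^n$, so $m_k\ge c^2r^k$. Hence $M_k/m_k\le c^{-3}$ for all $k$, and Proposition 2.1 applies. ∎

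**Lemma 4.3.** *Let $\mathbb P$ be of the form (A.2). Let $(y_k)$ be the chain with kernel $R$, and let $\xi_k:=g(y_k)$ with $y_0$ drawn from $\eta$.*

1. *The sequence $\xi$ is a schedule for $F$, and every bounded MPE solution satisfies $\Phi_\xi(\lambda)=1$.*
2. *Let $c\in\mathbb R$. Assume that for each $n$ there is a starting point from which $g(y_0),\dots,g(y_n)\ge c$ almost surely. If $\Phi_\xi(c-\kappa)\le1$, then no bounded MPE solution exists.*

*Proof.* (1.) The measure $(1-\Lambda)\sum_k\Lambda^k\eta R^k$ is invariant for $\mathbb P$, which gives the first claim. Let $(w,\lambda)$ be a bounded solution and put $h:=e^w$. Then $h=e^{g-\lambda}\big((1-\Lambda)\eta(h)+\Lambda Rh\big)$. Write $\mathbb E^R_x$ for the expectation with $y_0=x$. By iteration,

$$h(x)=\frac{1-\Lambda}{\Lambda}\,\eta(h)\sum_{k=1}^n\Lambda^k\,\mathbb E^R_x\big[e^{\Sigma_k-\lambda k}\big]+\Lambda^n\,\mathbb E^R_x\big[e^{\Sigma_n-\lambda n}h(y_n)\big]. \tag{4.2}$$

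Since $h$ is bounded, the series converges and the last term tends to zero. Integrating with respect to $\eta$ gives $\Phi_\xi(\lambda)=1$.

(2.) If a bounded solution exists, then (4.2) shows that $\sum_{k=1}^n(\Lambda e^{c-\lambda})^k$ is bounded in $n$. Hence $\lambda>c-\kappa$. This gives $\Phi_\xi(\lambda)<1$, which contradicts the first part. ∎

*Proof of Theorem 4.1.* (1.) This follows from Theorem 3.3 and Lemma 4.2.

(3.) Let $E:=(\operatorname{supp}F\cup\{b\})^{\mathbb N}$, and let $g$ be the first coordinate. Let $R$ be the deterministic left shift, and let $\eta$ be the law of a schedule $\xi$ for $F$ with $\Phi_\xi(\ell(F))\le1$. The kernel (A.2) is Feller, and the stationary law of $g$ is $F$. The point $(b,b,\dots)$ is fixed by the shift, and $\Phi_\xi(b-\kappa)\le1$. Lemma 4.3 with $c=b$ completes this part.

(2.) We may assume that $\sup g=0$, so that $\ell(F)<-\kappa$. By Proposition 2.2 there is a schedule $\xi$ for $F$ with

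$$V:=\sum_{k\ge0}\mathbb E[e^{\Sigma_k}]=\frac{\Phi_\xi(-\kappa)}{1-\Lambda}<\frac1{1-\Lambda}.$$

In particular $F\ne\delta_0$, so we can fix $c>0$ with $\int e^sF(ds)<1-2c$. We proceed in three steps.

*Step 1: a finite model.* For $\delta>0$ write $\bar s:=\delta\lceil s/\delta\rceil$. Let $\bar F$ and $\bar F_n$ be the laws of $\bar\xi_K$ and $\bar\xi_{n+K}$. Both are supported in a finite subset of $(-\infty,0]$. Set

$$H:=\frac{\bar F+(1-\Lambda^n)\bar F_n}{2-\Lambda^n}.$$

We define a new random sequence. With probability $1-\Lambda^n$ it consists of $\bar\xi_0,\dots,\bar\xi_{n-1}$ followed by i.i.d. terms with law $H$. With probability $\Lambda^n$ all its terms are i.i.d. with law $H$. Its $K$-th term has law

$$(1-\Lambda^n)(\bar F-\Lambda^n\bar F_n)+\Lambda^n(2-\Lambda^n)H=\bar F.$$

Since $H\ge\bar F/2$, we have $\int e^sH(ds)\le1-c$ for small $\delta$. The sum corresponding to $V$ for the new sequence is therefore at most

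$$e^{n\delta}\big(V+\mathbb E[e^{\Sigma_n}]/c\big)+\Lambda^n/c.$$

We fix $n$ large, and then $\delta$ small, so that this is less than $1/(1-\Lambda)$.

The new sequence is a function of a finite Markov chain. The states are words of length at most $n$, and the output is the first letter. Each step deletes that letter and, if nothing remains, draws a new one from $H$. Let $I$ be the set of states visited with positive probability. Denote the initial row vector by $a$, the transition matrix by $\Pi$ and the outputs by $s_i$, and put $G:=\operatorname{diag}(e^{s_i})$. The law $m$ of the state at time $K$ is strictly positive, and

$$m=(1-\Lambda)a+\Lambda m\Pi,\qquad a(\mathrm{Id}-G\Pi)^{-1}\mathbf 1<\frac1{1-\Lambda}. \tag{4.3}$$

Here $G\Pi$ has spectral radius less than one, because $\sum_ka(G\Pi)^k\mathbf 1$ is finite and all states are reachable. Replacing $a$ by $(1-t)a+tm$ and $\Pi$ by $(1-t)\Pi+t\mathbf 1m$, with small $t>0$, preserves this property and (4.3). So we may assume that all $a_i>0$.

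Finally, $\sum_{i:s_i=s}m_i=\nu(\bar g=s)$ for each $s$, and $\nu$ is atomless. Hence there is a Borel partition $(C_i)_{i\in I}$ of $E$ with $\nu(C_i)=m_i$ and $g\le s_i$ $\nu$-a.e. on $C_i$.

*Step 2: the kernel.* For $\varepsilon>0$ we choose the following objects.

- A point $z$ with $g(z)>-\varepsilon$.
- Continuous functions $p_j\ge0$ with $\sum_jp_j=1$ and $\nu\big(|p_j-\sum_i\Pi_{ij}\mathbf 1_{C_i}|\big)<\varepsilon$ for all $j\in I$. They are obtained by approximating in $L^1(\nu)$ and projecting onto the simplex.
- A continuous function $f:E\to[0,\infty]$ that is infinite exactly at $z$ and satisfies $\nu(f)<\varepsilon$. Since $\nu(\{z\})=0$, one can take $f=\sum_j(1-\rho(\cdot,z)/r_j)_+$ with $r_j\downarrow0$ fast enough.

Put $u:=e^{g-g(z)}$ and $\chi:=\min(1,1/u)\,f/(1+f)$, with $\chi(z)=1$. Then $\chi$ is continuous and takes values in $[0,1]$. Away from $z$ we have

$$\chi\,(1+f)\le f,\qquad1\le(1-u\chi)^{-1}\le1+f. \tag{4.4}$$

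Let $\nu_j$ be the normalisation of $(1-\chi)\mathbf 1_{C_j}\nu$, and define

$$R(x,\cdot):=\chi(x)\delta_x+(1-\chi(x))\sum_jp_j(x)\,\nu_j,\qquad\eta:=\frac{\nu-\Lambda\nu R}{1-\Lambda}.$$

The kernel $R$ is Feller and fixes $z$. A direct computation gives $\eta=\chi\nu+\sum_ja_j'\nu_j$, where

$$a'_j:=\frac{\nu\big((1-\chi)\mathbf 1_{C_j}\big)-\Lambda\nu\big((1-\chi)p_j\big)}{1-\Lambda}.$$

By (4.3), $a_j'\to a_j>0$ as $\varepsilon\to0$. So $\eta\in\mathcal P(E)$ for small $\varepsilon$, and the kernel $\mathbb P$ given by (A.2) is Feller with invariant measure $\nu$.

*Step 3: non-existence.* Define

$$A_{ij}:=\nu_i\Big(\frac{u(1-\chi)p_j}{1-u\chi}\Big),\qquad d_i:=\nu_i\Big(\frac1{1-u\chi}\Big).$$

By (4.4), as $\varepsilon\to0$ we have $d\to\mathbf 1$ and

$$A_{ij}\to\Pi_{ij}\,\nu(e^g\mathbf 1_{C_i})/m_i\le(G\Pi)_{ij}.$$

Hence, for small $\varepsilon$, the vector $(v_i):=\sum_kA^kd$ is finite, and it converges to a limit not exceeding $(\mathrm{Id}-G\Pi)^{-1}\mathbf 1$. Set $v(z):=\infty$ and, away from $z$,

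$$v:=\frac{1+u(1-\chi)\sum_jp_jv_j}{1-u\chi}.$$

Then $\nu_i(v)=v_i$, and consequently $v=1+u\,Rv$ on $E$. It follows that $v\ge\sum_k(uR)^k1$. For the schedule $\xi'$ associated with $(\eta,R)$ in Lemma 4.3, this gives

$$\frac{\Phi_{\xi'}(g(z)-\kappa)}{1-\Lambda}\le\eta(v)=\nu(\chi v)+\sum_ja_j'v_j.$$

By (4.4), $\nu(\chi v)=O(\varepsilon)$. So, by (4.3), the right-hand side is less than $1/(1-\Lambda)$ for small $\varepsilon$. Lemma 4.3 with $c=g(z)$ concludes the proof. ∎

**Remark 4.4** (Relation to the span bound). Since $\ell(F)\ge\nu(g)\ge\inf g$, the first part of Theorem 4.1 contains the sufficiency of the bound $2\|g\|_{\rm sp}<\kappa$ from [15]. It also gives the simpler sufficient condition $\sup g-\nu(g)<\kappa$. The third part, applied to Dirac laws, shows that no better condition can be stated in terms of $\sup g$ and $\nu(g)$ alone.

**Remark 4.5** (Attainment of the lower bound). If $b-\ell(F)<\kappa$, then the shift model from the proof of the third part has a bounded solution with $\lambda\ge\ell(F)$. By Lemma 4.3 we have $\Phi_\xi(\lambda)=1\ge\Phi_\xi(\ell(F))$, so $\lambda=\ell(F)$. Thus the bound in Theorem 3.3 is attained throughout the existence region.

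## 5. Two-valued rewards and the critical curve

In this section we solve problem (2.3) for the laws

$$F_{q,\gamma}:=q\,\delta_{-\gamma}+(1-q)\,\delta_0,\qquad\gamma>0,\quad q\in[0,1].$$

Up to an additive constant, these are all the two-point laws. Fix $t\in(0,\gamma)$ and put $\alpha:=t/\gamma\in(0,1)$.

We encode a $\{-\gamma,0\}$-valued sequence by its *counting path* $N_k:=-\Sigma_k/\gamma$. This path starts at zero and has increments in $\{0,1\}$. By (2.4) and (2.2),

$$\Pr[\xi_K=-\gamma]=\frac{1-\Lambda}{\Lambda}\,\mathbb E[N_K],\qquad\Phi_\xi(-t)=\mathbb E\big[e^{\gamma(\alpha K-N_K)}\big].$$

We call a random counting path *optimal* if it minimises $\mathbb E[N_K]$ subject to $\Phi_\xi(-t)\le1$.

For $\theta\in\mathbb R$, let

$$N_k^-(\theta):=\lceil\alpha k-\theta\rceil,\qquad N_k^+(\theta):=\lfloor\alpha k-\theta\rfloor+1,\qquad W^\pm(\theta):=\mathbb E\big[e^{\gamma(\alpha K-N_K^\pm(\theta))}\big].$$

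The numbers $N_k^\pm(\theta)$ are the only integers in $[\alpha k-\theta,\alpha k-\theta+1]$. For $\theta\in(0,1)$, any choice of one of them for each $k$ is a counting path. Indeed, it starts at zero and its increments are integers in $[\alpha-1,\alpha+1]$. The increments of $N^\pm(\theta)$ form the mechanical words of slope $\alpha$. They are Sturmian for irrational $\alpha$ and periodic for rational $\alpha$.

The function $W^-$ is non-decreasing and right-continuous, and $W^+(\theta)=W^-(\theta-)$. On $(0,1)$ it increases only by jumps, which occur exactly at the fractional parts of the numbers $\alpha k$. Moreover, $W^-(0)<1<W^+(1)$. Therefore

$$\Theta:=\{\theta:\ W^+(\theta)\le1\le W^-(\theta)\}$$

is a non-empty compact subinterval of $(0,1)$, possibly a single point.

**Theorem 5.1.** *Let $0<t<\gamma$. Take $\theta\in\Theta$ and $p\in[0,1]$ with $pW^+(\theta)+(1-p)W^-(\theta)=1$. Then*

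$$q^*(\gamma,t):=\frac{(1-\Lambda)^2}{\Lambda}\sum_{k\ge0}\Lambda^k\Big(p\,N^+_k(\theta)+(1-p)\,N^-_k(\theta)\Big) \tag{5.1}$$

*does not depend on these choices, and the following statements hold.*

1. *A random counting path is optimal if and only if $\Phi_\xi(-t)=1$ and, almost surely, $N_k\in\{N_k^-(\theta),N_k^+(\theta)\}$ for all $k$.*
2. *The number $\ell(F_{q,\gamma})+t$ has the same sign as $q^*(\gamma,t)-q$.*

*Proof.* (1.) Put $\beta(\theta):=e^{-\gamma\theta}/(1-e^{-\gamma})$ and $\psi_k(n):=n+\beta(\theta)e^{\gamma(\alpha k-n)}$. Then

$$\psi_k(n+1)-\psi_k(n)=1-e^{\gamma(\alpha k-\theta-n)},$$

so the integer minimisers of $\psi_k$ are exactly $N_k^\pm(\theta)$.

Let $N^*$ equal $N^+(\theta)$ with probability $p$, and $N^-(\theta)$ otherwise. Its value of $\Phi$ at $-t$ is one. Hence every random counting path satisfies

$$\mathbb E[N_K]+\beta(\theta)\big(\Phi_\xi(-t)-1\big)\ge\mathbb E[N^*_K]. \tag{5.2}$$

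Equality holds if and only if every $N_k$ almost surely minimises $\psi_k$. This proves the first claim. It also identifies (5.1) as the least value of $\Pr[\xi_K=-\gamma]$ compatible with $\Phi_\xi(-t)\le1$.

(2.) If $q<q^*$, then no schedule for $F_{q,\gamma}$ has $\Phi_\xi(-t)\le1$. So $\ell(F_{q,\gamma})>-t$ by Proposition 2.2. If $q=q^*$, then the least value of $\Phi_\xi(-t)$ is exactly one, so $\ell(F_{q,\gamma})=-t$.

If $q>q^*$, we mix $N^*$ with the path $N_k=k$, which has $\Phi(-t)<1$. This gives a schedule for $F_{q,\gamma}$ with $\Phi_\xi(-t)<1$. Since $N_k\ge\alpha k-1$ for this schedule, $\Phi_\xi$ is continuous near $-t$. Hence $\ell(F_{q,\gamma})<-t$. ∎

For $\gamma>\kappa$ we define the *critical curve*

$$q_c(\gamma):=q^*(\gamma,\kappa).$$

Theorems 4.1 and 5.1 give the following picture for continuous rewards $g=-\gamma\mathbf 1_B$ with $B\ne E$. Among all chains satisfying (A.1) with $\nu(B)=q$, a bounded solution is guaranteed **if and only if $q<q_c(\gamma)$**. The same holds among all chains satisfying (A.2). Next, we describe this curve.

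**Theorem 5.2.** *The function $q_c$ is continuous and strictly decreasing on $(\kappa,\infty)$, and has one-sided derivatives everywhere. It is differentiable at $\gamma$ if and only if $\gamma/\kappa$ is irrational. Moreover, $q_c(\kappa+)=1$ and*

$$\lim_{\gamma\to\infty}q_c(\gamma)=q_\infty:=(1-\Lambda)^2\max_{n\ge1}\,n\Lambda^{n-1}. \tag{5.3}$$

*Proof.* We now have $t=\kappa$ and $\alpha=\kappa/\gamma$. Put $U(\gamma):=\frac{\Lambda}{1-\Lambda}q_c(\gamma)$, which is the optimal value of $\mathbb E[N_K]$. For a random counting path $N$, define

$$\Psi(N,\gamma):=\Phi_\xi(-\kappa)=(1-\Lambda)\sum_k\mathbb E[e^{-\gamma N_k}],$$

$$D(N,\gamma):=-\partial_\gamma\Psi(N,\gamma)=(1-\Lambda)\sum_k\mathbb E[N_ke^{-\gamma N_k}].$$

*Step 1: one-sided derivatives.* Fix $\gamma>\kappa$. Let $N$ be optimal at $\gamma$, and let $\beta=\beta(\theta)$ with $\theta\in\Theta$. Let $N^h$, $\theta^h$ and $\beta^h$ be such objects at $\gamma+h$. We apply (5.2) at $\gamma$ to $N^h$, and at $\gamma+h$ to $N$. This gives

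$$\beta\big[\Psi(N^h,\gamma+h)-\Psi(N^h,\gamma)\big]\le U(\gamma+h)-U(\gamma)\le\beta^h\big[\Psi(N,\gamma+h)-\Psi(N,\gamma)\big]. \tag{5.4}$$

For small $|h|$, all these paths satisfy $\alpha k/2-1\le N_k\le k$. The laws of such paths form a compact set. On this set $\Psi$ and $D$ are jointly continuous in the law and in $\gamma$, by uniform convergence of the series. Since $\beta^h$ stays bounded, (5.4) shows that $U$ is continuous.

Let $(N^0,\theta^0)$ be a limit point of $(N^h,\theta^h)$ as $h\to0$. Then $\Psi(N^0,\gamma)=1$, and almost surely $N^0_k\in[\alpha k-\theta^0,\alpha k-\theta^0+1]$ for all $k$. Thus $\theta^0\in\Theta$, and $N^0$ is optimal at $\gamma$ by Theorem 5.1.

Let $\beta_{\min}\le\beta_{\max}$ be the extreme values of $\beta$ on $\Theta$. Let $D_{\min}\le D_{\max}$ be the extreme values of $D(\cdot,\gamma)$ on the compact set of optimal laws. All four numbers are positive. We divide (5.4) by $h$. For $h\downarrow0$ we take $\beta=\beta_{\min}$ and $N$ attaining $D_{\max}$. For $h\uparrow0$ we take $\beta=\beta_{\max}$ and $N$ attaining $D_{\min}$. In each case the two bounds agree in the limit, and we obtain

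$$U'(\gamma+)=-\beta_{\min}D_{\max},\qquad U'(\gamma-)=-\beta_{\max}D_{\min}. \tag{5.5}$$

In particular, $U$ is strictly decreasing.

*Step 2: irrational slopes.* The jumps of $W^-$ are dense in $(0,1)$, so $\Theta$ is a single point. There is at most one $k$ with $N_k^-\ne N_k^+$, so the equation $\Psi=1$ determines the optimal law. Hence the two derivatives in (5.5) agree.

*Step 3: rational slopes.* Let $\alpha=j/m$ in lowest terms. Now $W^-$ has finitely many jumps in $(0,1)$, and there are two cases.

First, suppose that $\Theta$ has non-empty interior. For an interior point $\theta$ that is not a jump, we have $N^-(\theta)=N^+(\theta)$. So the optimal path is unique, and $D_{\min}=D_{\max}$. Since $\beta_{\min}<\beta_{\max}$, the derivatives differ.

Second, suppose that $\Theta=\{\theta\}$, so that $\beta_{\min}=\beta_{\max}$. Then $W^+(\theta)<1<W^-(\theta)$, because otherwise $W^-$ would equal one on an interval. Thus $p\in(0,1)$. The paths $N^\pm(\theta)$ differ exactly at the times $k_i=k_0+im$, $i\ge0$, where they take the values $n_i:=n_0+ij$ and $n_i+1$. Choose the upper value at time $k_i$ with probability $p_i$, where

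$$p_0:=p+se^{\gamma n_0},\qquad p_1:=p-se^{\gamma n_1},\qquad p_i:=p\quad(i\ge2).$$

For small $|s|$, this gives $\Psi=1$, and hence an optimal path. The value of $D$ is affine in $s$, with slope $(1-\Lambda)(n_1-n_0)(1-e^{-\gamma})\ne0$. So $D_{\min}<D_{\max}$, and the derivatives differ again.

*Step 4: limits.* By (2.4) and Jensen's inequality, $\kappa/\gamma\le q_c(\gamma)\le1$. This gives $q_c(\kappa+)=1$.

Let $\tau$ be the first index with $\xi_\tau=-\gamma$. The constraint $\Psi\le1$ implies $\mathbb E[\tau+1]\le1/(1-\Lambda)$. Also, $\Pr[\xi_K=-\gamma]\ge(1-\Lambda)\mathbb E[\Lambda^\tau]$. By convexity, for every integer $n\ge1$,

$$\Lambda^\tau\ge\Lambda^{n-1}\big(1-(1-\Lambda)(\tau+1-n)\big), \tag{5.6}$$

with equality for $\tau\in\{n-1,n\}$. Taking expectations gives $q_c(\gamma)\ge q_\infty$.

Conversely, let $n:=\lfloor1/(1-\Lambda)\rfloor$, and let $\tau_0\in\{n-1,n\}$ be random with $\mathbb E[\tau_0+1]=1/(1-\Lambda)$. Equality in (5.6) gives $(1-\Lambda)\mathbb E[\Lambda^{\tau_0}]\le q_\infty$. Let $\tau$ equal $0$ with probability $\varepsilon$, and $\tau_0$ otherwise. Place the value $-\gamma$ exactly at the times $\tau,\tau+r,\tau+2r,\dots$, where $r\ge1$ is an integer. Then

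$$\Psi=(1-\Lambda)\Big(\mathbb E[\tau+1]+\frac r{e^\gamma-1}\Big),\qquad\Pr[\xi_K=-\gamma]=\frac{(1-\Lambda)\mathbb E[\Lambda^\tau]}{1-\Lambda^r}.$$

For fixed $\varepsilon$ and $r$, we have $\Psi\le1$ for large $\gamma$. Letting $\varepsilon\to0$ and $r\to\infty$ proves (5.3). ∎

By stochastic dominance, these results also apply to rewards that are not two-valued.

**Corollary 5.3.** *Let $\mathbb P\in\mathbb C(E)$ satisfy (A.1), and let $g\in C(E)$. Let $c\in\mathbb R$ and $\gamma>0$ be such that $g\ge c-\gamma$ and $t:=c+\kappa-\sup g\in(0,\gamma)$. If $\nu(g<c)<q^*(\gamma,t)$, then a bounded MPE solution exists.*

*Proof.* The law of $g-c$ dominates $F_{q,\gamma}$ with $q=\nu(g<c)$. By Proposition 2.2 and Theorem 5.1, we get $\ell(F)>c-t=\sup g-\kappa$. Theorem 4.1 applies. ∎

Recall that introducing a risk parameter $\gamma>0$ amounts to replacing $g$ with $\gamma g$.

**Corollary 5.4.** *Let $g\in C(E)$ and $\nu\in\mathcal P(E)$.*

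1. *Assume that $\nu(g<\sup g)\le q_\infty$. Then, for every $\gamma>0$ and every $\mathbb P\in\mathbb C(E)$ that satisfies (A.1) and has invariant measure $\nu$, the MPE for $\gamma g$ has a bounded solution.*
2. *Assume that $\nu(g<\sup g)>q_\infty$ and that $\nu$ is atomless. Then, for every sufficiently large $\gamma$, some $\mathbb P\in\mathbb C(E)$ satisfies (A.2), has invariant measure $\nu$, and admits no bounded MPE solution for $\gamma g$.*

*Proof.* Assume that $\sup g=0$.

(1.) Take $\gamma'>\max(\kappa,\gamma\sup|g|)$. By Theorem 5.2, $\nu(\gamma g<0)\le q_\infty<q_c(\gamma')$. So Corollary 5.3 applies with $c=0$.

(2.) Choose $\delta>0$ with $q:=\nu(g\le-\delta)>q_\infty$. The law of $\gamma g$ is dominated by $F_{q,\gamma\delta}$, and $q>q_c(\gamma\delta)$ for large $\gamma$. By Theorem 5.1 and Proposition 2.2, the value of $\ell$ at this law is less than $-\kappa$. It remains to use the second part of Theorem 4.1. ∎

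**Remark 5.5** (Size of the improvement). We have $q_\infty=(1-\Lambda)^2$ for $\Lambda\le\frac12$, and $q_\infty\sim(1-\Lambda)/e$ as $\Lambda\to1$. Let $\Lambda=\frac12$ and $g=-\gamma\mathbf 1_B$. The span bound from [15] requires $\gamma<\ln2$. For an integer $m\ge2$, Theorem 5.1 with $\theta=1/m$ and $p=m/(2^m-1)$ gives

$$q_c(m\ln2)=\frac{2^{m-2}\,(2^m+m-1)}{(2^m-1)^2}.$$

So the penalty $2\ln2$ is admissible when $\nu(B)<5/9$, the penalty $3\ln2$ when $\nu(B)<20/49$, and every penalty when $\nu(B)\le1/4$.

## 6. Negative examples

We finish with counterexamples on finite and denumerable spaces. The first one lies on the critical curve.

**Example 6.1** (No bounded MPE solution at a corner of the critical curve). Let $\Lambda=\frac12$, $E=\{1,2,3\}$, $g=(-2\ln2,0,0)$, and

$$P:=\begin{bmatrix}\frac13&\frac23&0\\[2pt]\frac56&\frac16&0\\[2pt]\frac13&\frac16&\frac12\end{bmatrix}.$$

Then (A.2) holds, $\nu(\{1\})=\frac59=q_c(2\ln2)$, and the MPE has no solution.

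*Proof.* Condition (A.2) holds with $\eta=(\frac23,\frac13,0)$ and the kernel $R$ that swaps the first two states and fixes the third. The invariant measure is $(\frac59,\frac49,0)$. We have $\Phi_\xi(-\kappa)=\frac23\cdot\frac56+\frac13\cdot\frac43=1$, so Lemma 4.3 applies with $c=0$. ∎

Finite examples of this kind exist only at the corners.

**Proposition 6.2.** *Let $\gamma>\kappa$. The following are equivalent.*

1. *There is a finite chain satisfying (A.1), and a set $B$ with $\nu(B)=q_c(\gamma)$, such that the MPE for $-\gamma\mathbf 1_B$ has no solution.*
2. *The ratio $\gamma/\kappa$ is rational.*

*Proof.* If $\alpha=\kappa/\gamma$ is rational, then the optimal path $N^*$ corresponds to at most two periodic reward sequences. Their shifts and the zero sequence form a finite closed class for the shift model in the proof of Theorem 4.1. Lemma 4.3 with $c=0$ applies to this class.

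Conversely, take a chain as in the first statement. It is irreducible on the support of $\nu$. There the matrix $e^g\mathbb P$ has Perron root $e^J$, with a left eigenvector $\pi$, which we normalise to a probability. By Lemma 4.2, $J\le-\kappa$. The probability measure $\sigma:=e^{g-J}\pi$ satisfies $\sigma\mathbb P=\pi$. So Lemma 3.2 gives a finite Markov chain $(y_k)$ whose rewards form a schedule for $F_{q_c(\gamma),\gamma}$ with $\Phi_\xi(-\kappa)\le1$.

This schedule is optimal, so Theorem 5.1 gives $|N_k-\alpha k|\le1$ almost surely for all $k$. The chain $(y_k)$ has a cycle that can be reached, and then repeated any given number of times, with positive probability. The proportion of states from $B$ along this cycle must equal $\alpha$. Hence $\alpha$ is rational. ∎

Above the curve, the failure does not rely on transient states.

**Example 6.3** (No bounded MPE solution for an irreducible chain above the critical curve). Let $\gamma>\kappa$ and $q_c(\gamma)<q<1$. Then there is an irreducible denumerable chain satisfying (A.2), and a set $B$ with $\nu(B)=q$, such that the MPE for $-\gamma\mathbf 1_B$ has no bounded solution.

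*Proof.* The proof of Theorem 5.1 gives a schedule $\xi'$ for $F_{q,\gamma}$ that has at most three trajectories and satisfies $\Phi_{\xi'}(-\kappa)<1$. Let $\tau$ be geometric on $\{0,1,\dots\}$ with $\mathbb E[\Lambda^\tau]=q$, and put $\xi''_k:=-\gamma\mathbf 1_{\{k\ge\tau\}}$. This is also a schedule for $F_{q,\gamma}$, and

$$\Phi_{\xi''}(-\kappa)=(1-\Lambda)\Big(\mathbb E[\tau]+\frac1{1-e^{-\gamma}}\Big)<\infty.$$

Let $\eta$ be a mixture of the two laws, with a positive weight on $\xi''$ so small that $\Phi(-\kappa)<1$. Let $E$ be the countable set of all shifts of atoms of $\eta$, with the discrete topology. Take the shift as $R$ and the first coordinate as $g$. The kernel (A.2) is irreducible, and its reward has stationary law $F_{q,\gamma}$. The space $E$ contains sequences that begin with arbitrarily many zeros, so Lemma 4.3 applies with $c=0$. ∎

Two questions are left open. We have no explicit formula for $\ell(F)$ when $F$ has three or more atoms. Also, our arguments use one-step mixing, and we do not know the corresponding threshold under the multi-step conditions of [15].
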